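# Optimal approximation constants for two-block averaging kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the best two-block averaging partition of a reversible Markov chain can be approximated in polynomial time under the Frobenius objectives of Lim and Choi. If $f^*$ is the optimal value, their singleton rule has error at most $\frac12(1-f^*)$. We replace $\frac12$ by any constant above an explicit Gaussian constant $\beta\approx0.142$, and show that every constant below $\beta$ is NP-hard to achieve. For the kernel $G_SPG_S$ we also show that the optimal additive error equals the integrality gap $\Delta$ of a semidefinite relaxation, and that $0.13<\Delta\le\beta$. The hardness statements use the recent Unique Games Theorem. The algorithmic guarantees do not.

## 1 Introduction

The starting point of this work is the partition selection problem of Lim and Choi [1]. A Markov chain can be accelerated by composing it with a Gibbs kernel that resamples inside the blocks of a partition. The gain depends on the partition, and already for two blocks there are exponentially many candidates.

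To be specific, let $P$ be a $\pi$-reversible transition matrix on a finite set $\mathcal X=S\sqcup S'$. Let $G_S$ be the Gibbs kernel of this partition and $\Pi$ the matrix with all rows equal to $\pi$. The two Frobenius objectives of [1] are
$$f_1(S):=\|G_SPG_S-\Pi\|_{F,\pi},\qquad f_2(S):=\|G_SP-\Pi\|_{F,\pi}^2 .$$
As in [1], $P$ is assumed positive-semidefinite whenever $f_1$ is considered. Write $f_j^*$ for the minimum of $f_j$ over $S\ne\emptyset,\mathcal X$. The approximation theorem of [1, Propositions 4.10 and 4.15] provides a singleton $U$ with
$$f_j(U)-f_j^*\le\tfrac12(1-f_j^*)\le\tfrac12. \tag{1.1}$$

We find the constant that should replace $\frac12$. For $0<q<\frac12$, let $(Z_1,Z_2)$ be a standard Gaussian pair with correlation $\rho_q:=-q/(1-q)$. With $\Phi$ the standard normal distribution function, put
$$N_q(z):=\mathbb P\big(Z_1\le\Phi^{-1}(z)<Z_2\big),\qquad \beta:=\max_{0<q<1/2}\Big(1-\frac{N_q(q)}{q}\Big). \tag{1.2}$$
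Numerically $\beta\approx0.142$, attained near $q=0.365$ [6]. Theorem 7.1 gives, for both objectives and every $\varepsilon>0$, a polynomial-time algorithm with
$$f_j(U)-f_j^*\le(\beta+\varepsilon)(1-f_j^*),$$
and shows that the same guarantee with $\beta-\varepsilon$ is NP-hard. Theorem 7.2 settles the purely additive form of (1.1) for $f_1$. There is a constant $\Delta\in(0.13,\beta]$ such that
$$f_1(U)-f_1^*\le\Delta+\varepsilon$$
is achievable in polynomial time, while $\Delta-\varepsilon$ is NP-hard.

These guarantees carry over to long-time behaviour, because $\|(G_SPG_S)^l-\Pi\|_{F,\pi}=f_1(S)^l$ and the spectral gap of $G_SPG_S$ is $1-f_1(S)$ [1, Proposition 4.12]. Thus $1-\beta\approx0.858$ is the exact threshold for the fraction of the best two-block spectral gap that can be secured efficiently.

The paper proceeds as follows. Section 2 introduces the relaxation and states the external results that we use. Section 3 proves a sharp inequality comparing Boolean and Gaussian cuts, and Section 4 gives the two algorithms. Section 5 turns any integrality gap into a hardness result while preserving positive-semidefiniteness. Section 6 constructs the extremal kernels, and Section 7 deduces the main theorems.

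### 1.1 Related works

Lim and Choi [2] extended the singleton rule to additive mixtures of $P$ and $G_S$. Choi and Wang [3] analysed a spectral sweep for $f_2$ and its $k$-block analogue. Their bounds depend on the spectrum and on a rounding error of the given chain. We know of no published worst-case constant better than the one in (1.1).

Semidefinite rounding for cut problems goes back to Goemans and Williamson [4]. Our first algorithm uses the bias-preserving rounding of Raghavendra and Tan [5], who obtained the ratio $0.85$ for Max-Cut with a cardinality constraint by a computer-assisted proof. The constant $1-\beta$ is due to Austrin and Stanković [6]. Building on [7], they proved it to be a hardness bound for that constrained problem, and observed numerically that it matches the rounding. We need this match exactly, and prove it in Section 3. Their hardness result does not apply directly here, since $\pi(S)$ is unconstrained in our problem. Section 6 makes the normalisation of the objective play the role of the constraint, by adding an absorbing state of a suitable mass. Isolated vertices are used in [6] for a different purpose, namely to shift a prescribed cardinality.

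Our second algorithm adapts the variable folding of Raghavendra and Steurer [8]. The reduction adapts those of Khot, Kindler, Mossel and O'Donnell [9] and of Raghavendra [10]. In both cases the additional work is to handle a ratio objective and to stay within positive-semidefinite kernels. The Gaussian example is in the tradition of [11, 12].

## 2 Preliminaries and definitions

Throughout, $n=|\mathcal X|\ge2$ and $\pi$ is strictly positive. A *kernel* is a reversible transition matrix $K$ together with its stationary law $\pi$. Its edge measure is the symmetric matrix $Q(x,y):=\pi(x)K(x,y)$, and $Q(S,T):=\sum_{x\in S,y\in T}Q(x,y)$. The kernel is positive-semidefinite (PSD) on $\ell^2(\pi)$ exactly when the matrix $Q$ is.

Algorithms receive $\pi$ and the transition matrix as explicit rational arrays. They may be randomised, and succeed with probability at least $2/3$. A polynomial-time algorithm of this kind for an NP-hard task would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

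### 2.1 Frobenius objectives and projection chains

The Gibbs kernel $G_S$ draws from $\pi$ conditioned on the block of the current state. The Frobenius norm is $\|M\|_{F,\pi}^2:=\operatorname{Tr}(M^*M)$, with the adjoint taken in $\ell^2(\pi)$. Define
$$g(S,K):=\frac{Q(S,S')}{\pi(S)\pi(S')},\qquad \operatorname{opt}(K):=\max_{S\ne\emptyset,\mathcal X}g(S,K),\qquad d(K):=\max_x\big(1-K(x,x)\big).$$
By [1, Propositions 4.6 and 4.12],
$$f_j(S)=1-g(S,P^j),\qquad j=1,2. \tag{2.1}$$
A state $x^*$ attaining $d(K)$ satisfies $g(\{x^*\},K)\ge d(K)$.

We use two operations, both of which preserve positive-semidefiniteness.

* *Projection.* Given a partition $(\mathcal O_i)$, the projection chain $\overline K$ has edge measure $Q(\mathcal O_i,\mathcal O_j)$. Its quadratic form is that of $K$ restricted to block-constant functions. Its cuts are the unions of blocks, with the same values of $g$.
* *Deletion.* Deleting a pair $x\ne y$ moves the masses $Q(x,y)$ and $Q(y,x)$ to $(x,x)$ and $(y,y)$. This keeps $\pi$, adds $Q(x,y)(F(x)-F(y))^2$ to the quadratic form at $F$, and increases no value of $g$.

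### 2.2 Vector cuts

A *vector cut* of $K$ consists of a unit vector $e$ and vectors $(v_x)_{x\in\mathcal X}$ in a Euclidean space, subject to two conditions. First, $\|v_x\|^2=\langle v_x,e\rangle=:p_x$ for all $x$. Second, whenever $x\ne y$ and $Q(x,y)>0$,
$$\nu_{xy}(i,j):=\langle v_x^i,v_y^j\rangle\ge0\quad\text{for } i,j\in\{0,1\},\qquad\text{where } v_x^1:=v_x,\quad v_x^0:=e-v_x .$$
Then $\nu_{xy}$ is the law of two bits with means $p_x,p_y$, which differ with probability $\|v_x-v_y\|^2$. We can write
$$v_x=p_xe+\sqrt{p_x(1-p_x)}\,w_x \tag{2.2}$$
with unit vectors $w_x\perp e$. When $p_x,p_y\in(0,1)$, the correlation of the two bits is $\rho_{xy}:=\langle w_x,w_y\rangle$.

The *mass*, *energy* and *value* of a vector cut are
$$\mu:=\sum_x\pi(x)p_x,\qquad \mathcal E:=\frac12\sum_{x,y}Q(x,y)\|v_x-v_y\|^2,\qquad \operatorname{val}(v):=\frac{\mathcal E}{\mu(1-\mu)} .$$
Let $\operatorname{sdp}(K)$ be the supremum of $\operatorname{val}(v)$ over vector cuts with $0<\mu<1$. Replacing each $v_x$ by $e-v_x$, we may always assume $\mu\le\frac12$. Finally, set
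$$\Delta:=\sup\{\operatorname{sdp}(K)-\operatorname{opt}(K):\ K\text{ a PSD kernel on a finite set}\}. \tag{2.3}$$

**Lemma 2.1.** *We have $d(K)\le\operatorname{opt}(K)\le\operatorname{sdp}(K)$, and every vector cut satisfies $\mathcal E\le\mu\,d(K)$. In particular $Q(S,S')\le\pi(S)d(K)$. If $K$ is PSD, then $\operatorname{sdp}(K)\le1$.*

*Proof.* The choice $v_x=\mathbf 1_S(x)e$ has mass $\pi(S)$ and energy $Q(S,S')$. Since $\nu_{xy}(1,1)\ge0$, every vector cut has
$$\mathcal E\le\tfrac12\sum_{x\ne y}Q(x,y)(p_x+p_y)\le\mu\,d(K).$$
If $K$ is PSD, then $\langle F,(I-K)F\rangle_\pi\le\operatorname{Var}_\pi F$ for all $F$. Applying this to each coordinate of $v$ gives $\mathcal E\le\mu-\|\sum_x\pi(x)v_x\|^2\le\mu-\mu^2$. ∎

For $0<\eta<1$, the *$\eta$-smoothing* of $v$ is the vector cut
$$(1-\eta)v_x+\tfrac\eta2e+\sqrt{\tfrac\eta2\big(1-\tfrac\eta2\big)}\;e_x,$$
where the $e_x$ are new orthonormal directions. Its effect on $\nu_{xy}$ is to replace each bit independently, with probability $\eta$, by a fair coin. So all four probabilities become at least $\eta^2/4$, and mass and energy change by at most $\eta$. The smoothed vectors and $e$ are linearly independent.

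### 2.3 Gaussian noise stability and unique games

The following three results are needed only for the lower bounds.

**Fact A** (Borell [13], negative correlation form). *Let $Z,Z'$ be jointly Gaussian standard vectors in $\mathbb R^D$ with cross-covariance $\rho_qI$. If $\mathbb P(Z\in A)=z$, then $\mathbb P(Z\in A,\,Z'\notin A)\le N_q(z)$.*

Under the product Bernoulli$(p)$ law, a function $F:\{0,1\}^L\to\mathbb R$ has the orthonormal expansion
$$F(\omega)=\sum_{J\subseteq\{1,\dots,L\}}\widehat F(J)\prod_{i\in J}\frac{\omega_i-p}{\sqrt{p(1-p)}} .$$
Its low-degree influences are $\operatorname{Inf}_i^{\le D}F:=\sum_{J\ni i,\,|J|\le D}\widehat F(J)^2$.

**Fact B** (invariance principle, [14, Section 3]). *For all $p,\eta,\delta\in(0,1)$ there are $D\in\mathbb N$ and $\tau>0$, independent of $L$, with the following property. Suppose $F$ takes values in $[0,1]$ and $\max_i\operatorname{Inf}_i^{\le D}F\le\tau$. Then, for independent standard Gaussians $Z_i$,*
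$$H:=\sum_J(1-\eta)^{|J|}\widehat F(J)\prod_{i\in J}Z_i\qquad\text{satisfies}\qquad\mathbb E\operatorname{dist}(H,[0,1])^2\le\delta^2 .$$

A *unique game* is a rational probability distribution on triples $(a,b,\chi)$. Here $a$ and $b$ lie in two disjoint finite vertex sets, and $\chi$ is a permutation of $\{1,\dots,L\}$. A labelling $\ell$ of the vertices satisfies the triple if $\ell(b)=\chi(\ell(a))$. The value of the game is the largest probability of satisfaction over all labellings.

**Fact C** (Unique Games Theorem). *For every $\gamma\in(0,\frac12)$ there is $L$ such that it is NP-hard to distinguish games of value at least $1-\gamma$ from games of value at most $\gamma$.*

This was conjectured by Khot [15] and is the main theorem of the 2026 preprint [16]. A reader who prefers not to rely on that preprint may read "NP-hard" below as "NP-hard under Khot's conjecture".

## 3 Relationship between Boolean and Gaussian cuts

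In this section we show that replacing two bits by thresholded Gaussians loses at most a fraction $\beta$ of their probability of disagreement. No Markov chain appears here, and $\pi$ denotes the usual number.

We begin with some values of $N_q$. Put $a:=(1-2q)^{-1/2}$. Conditioning on one Gaussian coordinate gives the first identity below. The second is Owen's formula, which follows from the first by comparing derivatives in $t$:
$$N_q'(\Phi(t))=1-2\Phi(at),\qquad N_q(\Phi(t))=\frac1\pi\int_0^a\frac{e^{-t^2(1+x^2)/2}}{1+x^2}\,dx. \tag{3.1}$$
For $q=3/8$ we have $a=2$, and Taylor's bounds for the exponential yield
$$-0.3\,t^6\le\pi N_{3/8}(\Phi(t))-\Big(\arctan2-t^2+\tfrac7{12}t^4\Big)\le0 .$$
Since $\Phi^{-1}(3/8)^2\in(0.1015,0.1016)$, we obtain
$$N_{3/8}(3/8)<0.3221,\qquad 0.33322<N_{3/8}(\Phi(-1/4))<0.33325. \tag{3.2}$$
The first bound gives $\beta>0.14$, and hence
$$\frac4\pi-1<2\beta. \tag{3.3}$$
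The function maximised in (1.2) equals $\mathbb P(Z_1,Z_2\le\Phi^{-1}(q))/q$. It is continuous and tends to $0$ at both ends of $(0,\frac12)$, so the maximum is attained.

**Lemma 3.1.** *Let $V(t):=4\Phi(t)\Phi(-t)$, and let $\psi$ be the inverse of $t\mapsto\log(\Phi(t)/\Phi(-t))$, so that $V(\psi(u))=\cosh^{-2}(u/2)$.*

1. *The function $e^{t^2}V(t)$ is non-decreasing on $[0,\infty)$, and $e^{-2t^2/\pi}\le V(t)\le e^{-t^2/2}$.*
2. *For $u,v\ge0$,*
$$0\le\frac{\psi(u+v)+\psi(u-v)}2\le\psi(u),\qquad 0\le\frac{\psi(u+v)-\psi(u-v)}2\le\psi(v)\le\sqrt{\frac\pi8}\,v .$$

*Proof.* For $t\ge0$, $V(t)$ is the probability that a standard planar Gaussian lies outside $[-t,t]^2$. Polar coordinates give the classical formula
$$V(t)=\frac4\pi\int_0^{\pi/4}\exp\Big(-\frac{t^2}{2\cos^2\theta}\Big)d\theta .$$
The coefficient $1/(2\cos^2\theta)$ lies in $[\frac12,1]$ and has average $2/\pi$. So $e^{t^2}V(t)$ is non-decreasing and $e^{t^2/2}V(t)$ is non-increasing. Jensen's inequality gives the lower bound on $V$, which is Pólya's inequality. This proves item 1.

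The derivative of $\psi^{-1}$ is $\sqrt{8/\pi}\,e^{-t^2/2}/V(t)$, which is non-decreasing on $[0,\infty)$. Hence $\psi$ is odd and increasing, $\psi'(z)$ is non-increasing in $|z|$, and $\psi'(0)=\sqrt{\pi/8}$. Integrating $\psi'(u+z)\le\psi'(u-z)$ over $z\in[0,v]$ gives the first upper bound in item 2. The first lower bound follows from $\psi(u+v)\ge\psi(v-u)$. Exchanging $u$ and $v$ gives the bounds on the half-difference, and $\psi(v)\le\psi'(0)v$. ∎

**Proposition 3.2.** *Let $X_1,X_2$ be bits with means $p_1,p_2\in(0,1)$ and correlation $\rho$. Let $(Z_1,Z_2)$ be a standard Gaussian pair with correlation $\rho$, and put $Y_i:=\mathbf 1\{Z_i\le\Phi^{-1}(p_i)\}$. Then*
$$\mathbb P(Y_1\ne Y_2)\ge(1-\beta)\,\mathbb P(X_1\ne X_2).$$

*Proof.* Write the log-odds of $p_1$ and $p_2$ as $u+v$ and $u-v$. After complementing both bits or exchanging them, we may assume $u,v\ge0$. Put
$$\sigma_i:=\sqrt{p_i(1-p_i)},\qquad A:=\cosh^2(u/2),\qquad B:=\cosh^2(v/2),$$
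and let $\kappa$ be the correlation of $Y_1$ and $Y_2$. Direct calculation gives $4\sigma_1\sigma_2=(A+B-1)^{-1}$ and
$$\mathbb P(X_1\ne X_2)=2\sigma_1\sigma_2(\cosh v-\rho),\qquad\mathbb P(Y_1\ne Y_2)=2\sigma_1\sigma_2(\cosh v-\kappa). \tag{3.4}$$

If $\rho\ge0$, the Hermite expansion gives $\kappa=\sum_{j\ge1}\rho^jc_jc_j'$ with $\sum c_j^2=\sum c_j'^2=1$. Thus $\kappa\le\rho$, and the claim follows.

Now let $\rho=-r<0$. Since $0\le\mathbb P(X_1=X_2=0)=\sigma_1\sigma_2(e^{-u}-r)$, we have $u\le\log(1/r)$. If $r=1$, then $u=0$ and $Y_1\ne Y_2$ almost surely. So assume $r<1$.

The derivative of the bivariate normal distribution function with respect to the correlation is its density (Plackett's identity). With $s_\pm:=\frac12(\psi(u+v)\pm\psi(u-v))$, this gives
$$k(u,v):=-\kappa=\int_0^r(A+B-1)\exp\Big(-\frac{s_+^2}{1-x}-\frac{s_-^2}{1+x}\Big)M(dx),\qquad M(dx):=\frac{2\,dx}{\pi\sqrt{1-x^2}} .$$

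*Step 1: reduction to equal means.* Let $t:=\psi(u)$. Lemma 3.1 and the inequality $v^2/4\le B-1$ give
$$s_+^2\le t^2,\qquad e^{-s_-^2}\ge B^{-2},\qquad s_-^2\le\frac\pi2(B-1),\qquad A^{\pi/2}\le e^{t^2}.$$
Therefore, for $0\le x<1$,
$$\begin{aligned}(A+B-1)e^{-s_-^2/(1+x)}&\ge B^{-\frac{1-x}{1+x}}+(A-1)\Big(1-\frac{\pi(B-1)}{2(1+x)}\Big)\\&\ge A-(B-1)\frac{1-x}{1+x}\Big(1+\frac{\pi(A-1)}{2(1-x)}\Big)\\&\ge A-(B-1)\frac{1-x}{1+x}\,e^{t^2/(1-x)}.\end{aligned}$$
The second line uses $B^{-c}\ge1-c(B-1)$ for $c\ge0$. The third uses $1+c(A-1)\le A^c$ with $c=\pi/(2(1-x))\ge1$.

Multiply by $e^{-t^2/(1-x)}$ and integrate against $M$ over $[0,r]$. Since $\int_0^1\frac{1-x}{1+x}M(dx)=\frac4\pi-1$, inequality (3.3) yields
$$k(u,v)\ge k(u,0)-2\beta(B-1)=k(u,0)-\beta(\cosh v-1). \tag{3.5}$$

*Step 2: equal means.* By Lemma 3.1,
$$k(u,0)=\int_0^r\frac{e^{-t^2x/(1-x)}}{e^{t^2}V(t)}\,M(dx)$$
is non-increasing in $u\ge0$. At $u=\log(1/r)$ and $v=0$, both means equal $1-q$, where $q:=r/(1+r)$ and $\rho=\rho_q$. There $\mathbb P(Y_1\ne Y_2)=2N_q(q)$, so (3.4) and (1.2) give
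$$1+k(u,0)\ge1+k(\log(1/r),0)=\frac{N_q(q)}{q(1-q)}\ge(1-\beta)(1+r).$$
Together with (3.5), this gives $\cosh v+k(u,v)\ge(1-\beta)(\cosh v+r)$. By (3.4), that is the claim. ∎

## 4 Semidefinite optimisation in Frobenius norm

This section gives two algorithms for maximising $g(\cdot,K)$. We write $d=d(K)$ and assume $d>0$, since otherwise every cut is optimal. We also take $1/\varepsilon$ to be a large even integer. Both algorithms start from the following lemma, which shows that the singleton $\{x^*\}$ takes care of all vector cuts of small mass.

**Lemma 4.1.** *In time polynomial in the input size and $1/\varepsilon$, one can compute the Gram matrix of a vector cut $v$ with mass in $[\varepsilon,\frac12]$ and*
$$\max\{d,\operatorname{val}(v)\}\ge(1-4\varepsilon)\operatorname{sdp}(K).$$

*Proof.* Divide $[\varepsilon,\frac12]$ into intervals of length $\varepsilon^2$. For each interval, maximise $\mathcal E/d$ over vector cuts with mass in that interval. This is a bounded semidefinite program in the variables $p_x$ and $\langle v_x,v_y\rangle$, $x\ne y$. Its feasible set contains a ball of radius polynomial in $\varepsilon/n$, centred at the moments of independent bits whose common mean is the midpoint of the interval. The ellipsoid method therefore finds a feasible point within $\varepsilon^2$ of the optimum. Let $v$ have the largest value among these solutions.

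Consider any vector cut $v^\circ$ of mass $\mu^\circ\le\frac12$. If $\mu^\circ<\varepsilon$, Lemma 2.1 gives $d\ge(1-\varepsilon)\operatorname{val}(v^\circ)$. Otherwise the solution for the interval containing $\mu^\circ$ has $\mathcal E\ge\mathcal E^\circ-\varepsilon^2d$ and
$$\varepsilon/2\le\mu(1-\mu)\le(1+2\varepsilon)\mu^\circ(1-\mu^\circ).$$
Its value is at least $(1-2\varepsilon)\operatorname{val}(v^\circ)-2\varepsilon d$. Since $d\le\operatorname{sdp}(K)$, the lemma follows. ∎

### 4.1 A multiplicative guarantee by Gaussian rounding

**Proposition 4.2.** *Every kernel $K$ satisfies $\operatorname{opt}(K)\ge(1-\beta)\operatorname{sdp}(K)$. Moreover, a set $U$ with $g(U,K)\ge(1-\beta-5\varepsilon)\operatorname{sdp}(K)$ can be found in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Given a vector cut written as in (2.2), draw a standard Gaussian vector $Z$ and set
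$$U:=\{x:\langle Z,w_x\rangle\le\Phi^{-1}(p_x)\}.$$
By Proposition 3.2, a pair with $Q(x,y)>0$ is separated with probability at least $(1-\beta)\|v_x-v_y\|^2$. (If $p_x$ or $p_y$ lies in $\{0,1\}$, the probability is exactly $\|v_x-v_y\|^2$.) Also $\mathbb E\pi(U)=\mu$, and $z\mapsto z(1-z)$ is concave. Hence
$$\mathbb E\,Q(U,U')\ge(1-\beta)\mathcal E,\qquad\mathbb E[\pi(U)\pi(U')]\le\mu(1-\mu). \tag{4.1}$$
The inequality $Q(U,U')\le\operatorname{opt}(K)\pi(U)\pi(U')$ holds for all $U$, including the trivial sets. Taking expectations proves the first claim.

For the algorithm, take $v$ from Lemma 4.1 and put $c:=\operatorname{val}(v)$. If $c\le d$, return $\{x^*\}$. Otherwise consider
$$R:=Q(U,U')-(1-\beta-\varepsilon)\,c\,\pi(U)\pi(U').$$
By (4.1), $\mathbb ER\ge\varepsilon c\mu(1-\mu)\ge\varepsilon^2d/2$. By Lemma 2.1, $R\le d/2$. So $\mathbb P(R>0)\ge\varepsilon^2$. When $R>0$, the set $U$ is non-trivial and $g(U,K)>(1-\beta-\varepsilon)c$. It suffices to return the best of $O(\varepsilon^{-2})$ samples. Sampling with polynomially many bits of precision changes the law of $U$ by an exponentially small amount, and each candidate is evaluated exactly. ∎

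Because concavity works in our favour in (4.1), $\pi(U)$ need not concentrate. This is why the Lasserre hierarchy used in [5] is not required.

### 4.2 An additive guarantee by projection chains

**Proposition 4.3.** *For fixed $\varepsilon$, there is a polynomial-time algorithm which, given a PSD kernel $K$, finds $U$ with $g(U,K)\ge\operatorname{sdp}(K)-\Delta-O(\varepsilon)$. The implied constant is absolute.*

*Proof.* Put $\eta:=\varepsilon^2$, and let $v$ be the $\eta$-smoothing of the vector cut from Lemma 4.1. Its mass lies in $[\varepsilon,\frac12]$, and $\max\{d,\operatorname{val}(v)\}\ge\operatorname{sdp}(K)-O(\varepsilon)$.

The numbers $\nu_{xy}(i,j)$ are uniformly continuous functions of $(p_x,p_y,\rho_{xy})\in[0,1]^2\times[-1,1]$. Choose $\xi\in(0,\eta]$ so that changing each argument by at most $3\xi$ changes these numbers by at most $\eta^2/4$.

Map the vectors $w_x$ to $\mathbb R^D$ by a matrix of independent standard Gaussians, and normalise the images. By Chebyshev's inequality, for some $D=D(\varepsilon)$ each inner product changes by more than $\xi$ with probability at most $\eta$. Round the images to points $\hat w_x$ of a fixed finite $\xi$-net of the sphere. Round $p_x$ to a point $\hat p_x$ of a fixed finite $\xi$-net of $[0,1]$. Define $\hat v_x$ from $(\hat p_x,\hat w_x)$ by (2.2).

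Call a pair bad if $|\langle\hat w_x,\hat w_y\rangle-\rho_{xy}|>3\xi$. With probability at least $3/4$, the bad pairs have total $Q$-mass at most $4\eta$. Delete them. Then project onto the partition of $\mathcal X$ according to the value of $(\hat p_x,\hat w_x)$. The result is a PSD kernel $\overline K$ whose number of states is bounded in terms of $\varepsilon$.

Two distinct blocks joined in $\overline K$ contain a pair $x,y$ that has $Q(x,y)>0$ and is not bad. Since $\nu_{xy}\ge\eta^2/4$, the four rounded numbers for this pair are non-negative. So $\hat v$ is a vector cut of $\overline K$. Its mass and energy are within $O(\eta)$ of those of $v$, and its value is therefore at least $\operatorname{val}(v)-O(\varepsilon)$.

If there is only one block, this forces $\operatorname{val}(v)=O(\varepsilon)$, and we return $\{x^*\}$. Otherwise (2.3) gives $\operatorname{opt}(\overline K)\ge\operatorname{val}(v)-\Delta-O(\varepsilon)$. Exhaustive search over the boundedly many unions of blocks finds $U$ with $g(U,K)\ge\operatorname{opt}(\overline K)$. We return the better of $U$ and $\{x^*\}$. ∎

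## 5 Hardness for positive-semidefinite samplers

We now show that any gap between $\operatorname{sdp}$ and $\operatorname{opt}$ on one PSD kernel is a computational barrier within the class of PSD kernels. The construction retains the holding probabilities of the original kernel as true holding probabilities. This controls both the spectrum and the small sets.

**Proposition 5.1.** *Fix a PSD kernel $K$ and $\varepsilon>0$. Given an ergodic PSD kernel $\widetilde K$, it is NP-hard to distinguish between*
$$\operatorname{opt}(\widetilde K)\ge\operatorname{sdp}(K)-\varepsilon\qquad\text{and}\qquad\operatorname{opt}(\widetilde K)\le\operatorname{opt}(K)+\varepsilon .$$

*Proof.* It suffices to obtain errors $O(\varepsilon)$ for small rational $\varepsilon$. Ergodicity can be arranged at the end by mixing with the stationary kernel with weight $\varepsilon$. This preserves positive-semidefiniteness and changes $g$ by at most $\varepsilon$.

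*Preparation.* Fix a vector cut $v$ with $\operatorname{val}(v)>\operatorname{sdp}(K)-\varepsilon$. After a slight smoothing, $0<p_x<1$, $|\rho_{xy}|<1$ for $x\ne y$, all relevant $\nu_{xy}$ are strictly positive, and the Gram matrix is positive definite. We may then perturb the Gram matrix to be rational.

We may also take $Q$ rational. Mixing it slightly with $\operatorname{diag}(\pi)$ makes it positive definite, after which its non-zero entries can be perturbed. These changes move $\operatorname{val}(v)$ and $\operatorname{opt}(K)$ by arbitrarily little.

*Construction.* Take a unique game from Fact C, with $\gamma\le\varepsilon$ to be chosen. The states of $\widetilde K$ are the triples $(b,x,\omega)$, where $b$ is a right-hand vertex of positive probability, $x\in\mathcal X$ and $\omega\in\{0,1\}^L$. Define $\chi\omega$ by $(\chi\omega)_{\chi(i)}=\omega_i$. The edge measure $\widetilde Q$ is the law of the following pair.

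1. Draw $(x,y)\sim Q$. Independently, draw $a$ from its marginal law and two triples $(a,b,\chi)$, $(a,b',\chi')$ that are conditionally independent given $a$.
2. If $x=y$, draw $\omega$ from the product Bernoulli$(p_x)$ law, and output the state $(b,x,\chi\omega)$ twice.
3. If $x\ne y$, draw $(\omega,\omega')\sim\nu_{xy}^{\otimes L}$, and output $(b,x,\chi\omega)$ and $(b',y,\chi'\omega')$.

This law is symmetric and computable in polynomial time. Under its marginal $\tilde\pi$, the coordinates $b$ and $x\sim\pi$ are independent, and given both, $\omega$ is product Bernoulli$(p_x)$. The holding probability at $(b,x,\omega)$ is $K(x,x)$, so $d(\widetilde K)=d(K)$.

*Positive-semidefiniteness.* For a function $F$ on the new state space, put
$$F_{b,x}:=F(b,x,\cdot),\qquad F_{a,x}(\omega):=\mathbb E[F_{b,x}(\chi\omega)\mid a].$$
Expand these functions under the product Bernoulli$(p_x)$ law, and set
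$$B_a(x,y):=\sum_J\rho_{xy}^{|J|}\,\widehat F_{a,x}(J)\,\widehat F_{a,y}(J).$$
For $x\ne y$ with $Q(x,y)>0$, this is the expectation of $F_{a,x}(\omega)F_{a,y}(\omega')$ under $\nu_{xy}^{\otimes L}$. For $x=y$, Jensen's inequality gives $\mathbb E_b\|F_{b,x}\|_2^2\ge\mathbb E_aB_a(x,x)$. Hence
$$\langle F,\widetilde KF\rangle_{\tilde\pi}\ge\mathbb E_a\sum_J\sum_{x,y}Q(x,y)\rho_{xy}^{|J|}\,\widehat F_{a,x}(J)\,\widehat F_{a,y}(J).$$
Both $Q$ and $(\rho_{xy})$ are PSD matrices. By the Schur product theorem, the right-hand side is non-negative.

*Completeness.* Let a labelling $\ell$ have value at least $1-\gamma$, and take $S:=\{(b,x,\omega):\omega_{\ell(b)}=1\}$. Then $\tilde\pi(S)=\mu$. With probability at least $1-2\gamma$ both triples in step 1 are satisfied. In that case membership of the two states in step 3 is decided by $(\omega_{\ell(a)},\omega'_{\ell(a)})\sim\nu_{xy}$. Thus $\widetilde Q(S,S')\ge(1-2\gamma)\mathcal E$, and $g(S,\widetilde K)\ge\operatorname{val}(v)-2\varepsilon$.

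*Soundness.* Put $\delta:=\varepsilon^2$. Since $|\rho_{xy}|<1$ for $x\ne y$, we can choose $\eta\in(0,1)$ with
$$|\rho_{xy}|^j\big(1-(1-\eta)^{2j}\big)\le\delta\qquad\text{for all }j\ge0\text{ and }x\ne y. \tag{5.1}$$
Take $D,\tau$ from Fact B, valid for all the finitely many $p_x$, and require $\gamma<\delta\tau^2/(4nD)$.

Suppose that the game has value at most $\gamma$, and let $0<\tilde\pi(S)\le\frac12$. If $\tilde\pi(S)<\varepsilon$, Lemma 2.1 gives
$$g(S,\widetilde K)\le\frac{d(K)}{1-\varepsilon}\le\operatorname{opt}(K)+2\varepsilon .$$
So assume $\tilde\pi(S)\ge\varepsilon$. Take $F=\mathbf 1_S$ and $m_{a,x}:=\widehat F_{a,x}(\emptyset)$. Then
$$\tilde\pi(S)=\mathbb E_a\sum_x\pi(x)m_{a,x},\qquad\widetilde Q(S,S')=\mathbb E_a\sum_{x\ne y}Q(x,y)\big(m_{a,x}-B_a(x,y)\big). \tag{5.2}$$

Call $a$ *influential* if $\operatorname{Inf}_i^{\le D}F_{a,x}>\tau$ for some $x$ and $i$. We claim that this event has probability at most $\delta$. Label each influential $a$ by such an $i$. Label each $b$ uniformly at random from the list
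$$\{j:\operatorname{Inf}_j^{\le D}F_{b,x}\ge\tau/2\text{ for some }x\},$$
which has at most $2nD/\tau$ elements. All remaining labels are arbitrary. Influences are convex in $F$ and at most $1$. So, given an influential $a$ with label $i$, the label $\chi(i)$ lies in the list of $b$ with probability at least $\tau/2$. If the claim failed, the expected value of this labelling would be at least $\delta\tau^2/(4nD)>\gamma$, a contradiction.

For $a$ that is not influential, let $(Z_{x,i})_{x\in\mathcal X}$, $i=1,\dots,L$, be independent centred Gaussian vectors with covariance $(\rho_{xy})$. Put
$$H_x:=\sum_J(1-\eta)^{|J|}\widehat F_{a,x}(J)\prod_{i\in J}Z_{x,i},$$
and let $Y_x$ be the point of $[0,1]$ nearest to $H_x$. We have $\mathbb EH_x=m_{a,x}$ and $\|H_x\|_2\le1$, and Fact B gives $\|H_x-Y_x\|_2\le\delta$. By (5.1) and Cauchy–Schwarz, $|\mathbb E[H_xH_y]-B_a(x,y)|\le\delta$ for $x\ne y$. Therefore
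$$|\mathbb EY_x-m_{a,x}|\le\delta,\qquad|\mathbb E[Y_xY_y]-B_a(x,y)|\le3\delta .$$
For influential $a$, set $Y_x:=m_{a,x}$.

Now draw $a$ and $(Y_x)$, and form $U\subseteq\mathcal X$ by including each $x$ independently with probability $Y_x$. By (5.2),
$$|\mathbb E\pi(U)-\tilde\pi(S)|\le\delta,\qquad\widetilde Q(S,S')\le\mathbb E\,Q(U,U')+5\delta .$$
Concavity of $z(1-z)$ and $\operatorname{opt}(K)\le1$ give
$$\mathbb E\,Q(U,U')\le\operatorname{opt}(K)\,\mathbb E[\pi(U)\pi(U')]\le\operatorname{opt}(K)\,\tilde\pi(S)\tilde\pi(S')+\delta .$$
Dividing by $\tilde\pi(S)\tilde\pi(S')\ge\varepsilon/2$, we obtain $g(S,\widetilde K)\le\operatorname{opt}(K)+12\varepsilon$. ∎

## 6 Example: a Gaussian kernel with an absorbing state

In this section we show that the ratio in Proposition 4.2 is sharp. Adding an absorbing state of mass $1-m$ to a chain changes the denominator of $g$ from $z(1-z)$ to $z(1-mz)$, where $z$ is the original mass of the set. The next lemma shows that $m$ can be tuned to make any prescribed mass $r<\frac12$ optimal for Gaussian cuts.

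**Lemma 6.1.** *Let $q,r\in(0,\frac12)$ and $h(z):=N_q(z)/z$. Define*
$$\lambda:=2h(r)-N_q'(r),\qquad m:=\frac{h(r)-N_q'(r)}{r\lambda}.$$
*Then $\lambda>0$, $0<m<1$, and $N_q(z)\le\lambda z(1-mz)$ for all $z\in[0,1]$, with equality at $z=r$.*

*Proof.* By (3.1),
$$N_q''(z)=-2a\exp\big(-\tfrac12(a^2-1)\Phi^{-1}(z)^2\big),\qquad a>1 .$$
This is negative and strictly decreasing on $(0,\frac12]$. Hence so is $h'(z)=\int_0^1\theta N_q''(\theta z)\,d\theta$. The line $\lambda(1-mz)$ is the tangent to $h$ at $r$. Thus $\lambda,m>0$, and concavity gives the inequality on $[0,\frac12]$.

Since $N_q'(\frac12)=0$, we have $h'(\frac12)=-2h(\frac12)$. The tangent at $r$ has strictly larger slope than this, and its value at $\frac12$ is at least $h(\frac12)$. It is therefore positive at $1$, which means $m<1$.

For $z>\frac12$, use $N_q(z)=N_q(1-z)$ together with
$$z(1-mz)-(1-z)\big(1-m(1-z)\big)=(2z-1)(1-m)\ge0 .\qquad∎$$

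**Proposition 6.2.** *With $q,r,\lambda,m$ as in Lemma 6.1, for every $\varepsilon>0$ there is a PSD kernel $K$ with*
$$\operatorname{sdp}(K)\ge\frac{1-q}{1-mq}-\varepsilon,\qquad\operatorname{opt}(K)\le(1-q)\lambda .$$

*Proof.* Write $\rho=\rho_q$, fix a small $\eta>0$, and let $Z,Z'\in\mathbb R^D$ be as in Fact A. For large $D$, the cosine of the angle between $Z$ and $Z'$ is within $\eta$ of $\rho$ with probability at least $1-\eta$.

Partition $\mathbb R^D\setminus\{0\}$ into finitely many cones $C_x$ of positive measure, such that all unit vectors of $C_x$ are within $\eta$ of some unit vector $w_x$. Define the edge measure
$$Q_0(x,y):=q\,\mathbb P(Z\in C_x)\mathbf 1_{x=y}+(1-q)\,\mathbb P(Z\in C_x,\,Z'\in C_y).$$
If a function constant on the cones has Hermite components $F_j$, its quadratic form is
$$\sum_{j\ge0}\big(q+(1-q)\rho^j\big)\|F_j\|_2^2 .$$
This is non-negative, because $\rho^j\ge\rho$ and $q+(1-q)\rho=0$.

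Delete all pairs $x\ne y$ with $|\langle w_x,w_y\rangle-\rho|>3\eta$. Multiply the edge measure by $m$, and add an absorbing state $o$ of mass $1-m$. The resulting kernel $K$ is PSD.

To bound $\operatorname{opt}(K)$, we may assume by complementation that $o\notin S$. Let the cones in $S$ have total Gaussian measure $z$, so that $\pi(S)=mz$. Fact A and Lemma 6.1 give
$$Q(S,S')\le m(1-q)N_q(z)\le(1-q)\lambda\,\pi(S)\pi(S').$$

To bound $\operatorname{sdp}(K)$, define $p$ by $p/(1-p)=-\rho+3\eta$, so that $p<\frac12$ for small $\eta$. Set $v_o:=0$ and $v_x:=pe+\sqrt{p(1-p)}\,w_x$, with $e\perp\mathbb R^D$. Every remaining pair has $\langle w_x,w_y\rangle\ge-p/(1-p)$. Hence $\nu_{xy}(0,0)\ge\nu_{xy}(1,1)\ge0$. The other two numbers equal $p(1-p)(1-\langle w_x,w_y\rangle)\ge0$. So $v$ is a vector cut.

With probability at least $1-\eta$, the cones of $Z$ and $Z'$ satisfy $|\langle w_x,w_y\rangle-\rho|\le3\eta$. As $\eta\to0$, the mass of $v$ therefore tends to $mq$, and its energy tends to
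$$m(1-q)\cdot q(1-q)(1-\rho)=mq(1-q).$$
Its value tends to $(1-q)/(1-mq)$. ∎

**Corollary 6.3.**

1. *There is $c_0\in(0,1)$ such that, for every $\varepsilon>0$, some PSD kernel $K$ has $\operatorname{sdp}(K)\ge c_0-\varepsilon$ and $\operatorname{opt}(K)\le(1-\beta)c_0$.*
2. *We have $0.13<\Delta\le\beta$.*

*Proof.* For item 1, let $q$ attain (1.2), take $r=q$, and put $c_0:=(1-q)/(1-mq)$. Equality in Lemma 6.1 gives $\lambda(1-mq)=1-\beta$. Hence $(1-q)\lambda=(1-\beta)c_0$.

For item 2, Proposition 4.2 and $\operatorname{sdp}(K)\le1$ give $\Delta\le\beta$. For the lower bound, take $q=3/8$ and $r=\Phi(-1/4)=0.401293\ldots$. By (3.1), $N_q'(r)=1-2\Phi(-1/2)=0.382924\ldots$. By (3.2), $0.83036<h(r)<0.83045$. It follows that $\lambda<1.278$ and $m>0.8725$. Proposition 6.2 now gives
$$\Delta\ge\frac58\Big(\frac1{1-\frac38\cdot0.8725}-1.278\Big)>0.13 .\qquad∎$$

## 7 Optimal constants for $G_SP$ and $G_SPG_S$

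We now collect the preceding results to obtain the sharp forms of (1.1).

**Theorem 7.1.** *Let $j\in\{1,2\}$ and $0<\varepsilon<\beta$. Consider $\pi$-reversible $P$, assumed positive-semidefinite if $j=1$.*

1. *A randomised algorithm, running in time polynomial in the input size and $1/\varepsilon$, finds $U\ne\emptyset,\mathcal X$ with*
$$f_j(U)-f_j^*\le(\beta+\varepsilon)(1-f_j^*).$$
2. *It is NP-hard to find $U\ne\emptyset,\mathcal X$ with $f_j(U)-f_j^*\le(\beta-\varepsilon)(1-f_j^*)$, even for ergodic positive-semidefinite $P$.*

*Proof.* By (2.1), the inequality $f_j(U)-f_j^*\le c(1-f_j^*)$ is equivalent to $g(U,P^j)\ge(1-c)\operatorname{opt}(P^j)$. Item 1 is thus Proposition 4.2 with $K=P^j$, after rescaling $\varepsilon$.

For item 2, fix a small rational $\delta>0$. By Proposition 5.1 and Corollary 6.3, it is NP-hard to distinguish, among ergodic PSD kernels,
$$\operatorname{opt}(\widetilde K)\ge c_0-\delta\qquad\text{from}\qquad\operatorname{opt}(\widetilde K)\le(1-\beta)c_0+\delta .$$
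For $j=1$, take $P=\widetilde K$. If $\delta$ is small enough, evaluating a set with $g(U,P)\ge(1-\beta+\varepsilon)\operatorname{opt}(P)$ distinguishes the two cases.

For $j=2$, take the ergodic PSD kernel $P:=(1-\delta)I+\delta\widetilde K$. Then
$$I-P^2=2\delta(I-\widetilde K)-\delta^2(I-\widetilde K)^2,\qquad0\preceq(I-\widetilde K)^2\preceq I-\widetilde K .$$
Evaluating these quadratic forms at $\mathbf 1_S$ gives, for every $S$,
$$(2\delta-\delta^2)\,g(S,\widetilde K)\le g(S,P^2)\le2\delta\,g(S,\widetilde K).$$
A set achieving ratio $1-\beta+\varepsilon$ for $P^2$ therefore achieves ratio $(1-\delta/2)(1-\beta+\varepsilon)$ for $\widetilde K$. For small $\delta$, this again distinguishes the two cases. ∎

**Theorem 7.2.** *The constant $\Delta$ of (2.3) satisfies $0.13<\Delta\le\beta$. Fix $0<\varepsilon<\Delta$, and consider positive-semidefinite $\pi$-reversible $P$. A randomised polynomial-time algorithm finds $U\ne\emptyset,\mathcal X$ with*
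$$\|G_UPG_U-\Pi\|_{F,\pi}\le\min_{S\ne\emptyset,\mathcal X}\|G_SPG_S-\Pi\|_{F,\pi}+\Delta+\varepsilon .$$
*The same task with $\Delta-\varepsilon$ is NP-hard, even for ergodic $P$.*

*Proof.* The bounds on $\Delta$ are Corollary 6.3. The algorithm is Proposition 4.3 combined with (2.1).

For hardness, choose a PSD kernel $K$ with $\operatorname{sdp}(K)-\operatorname{opt}(K)>\Delta-\varepsilon/3$, and apply Proposition 5.1 with error $\varepsilon/3$. In the first case of that proposition, a set with additive error at most $\Delta-\varepsilon$ satisfies
$$g(U,\widetilde K)\ge\operatorname{sdp}(K)-\Delta+2\varepsilon/3>\operatorname{opt}(K)+\varepsilon/3 .$$
No such set exists in the second case. ∎

Two questions about the Frobenius objectives remain open. We have no closed form for $\Delta$. For $f_2$, Theorem 7.1 gives additive error $\beta+\varepsilon$, but we have not determined the best purely additive constant.
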